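\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\mx}[1]{\mathsf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\bell}{\bm{\ell}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Linear-Feedback Capacity Region of the Two-User Gaussian Broadcast Channel with Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, in closed form, the set of rate pairs achievable by linear-feedback codes over the scalar two-user Gaussian broadcast channel with noiseless feedback and independent private messages, for arbitrary noise variances and arbitrary noise correlation. The region is attained by a time-invariant scheme of the Ozarow--Leung type with three state variables. Its covariance recursion has a unique, globally attracting fixed point, and its probability of error decays doubly exponentially in the interior of the region. When the noises are not perfectly correlated, we also identify exactly which boundary points with positive rates can be approached with one real message point per user. The remaining ones are out of reach of the Ozarow--Leung scheme and of its extensions to estimators with any amount of memory.
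\end{abstract}

\section{Introduction}

This paper is concerned with the largest rates at which linear-feedback codes can deliver two independent messages over the Gaussian broadcast channel with noiseless causal feedback (GBCF). The first code for this channel is the scheme of Ozarow and Leung (OL) \cite{OL}, which adapts the point-to-point scheme of Schalkwijk and Kailath \cite{SK} and the multiple-access channel (MAC) scheme of Ozarow \cite{Oz}. It was generalized to more users in \cite{Kramer}. Murin, Kaspi and Dabora \cite{MKD} let each OL receiver use its two latest outputs rather than one. Their main theorems give the recursions of this extended OL (EOL) scheme and the existence of a fixed point, which determines its rates. They observed numerically that the added memory increases the rates on some channels and decreases them on others. This raises the question of what can be achieved with arbitrary memory and arbitrary linear processing.

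Control theory provides a second family of codes. Elia \cite{Elia} improved on the OL rates for independent noises, and Ardestanizadeh, Minero and Franceschetti \cite{AMF} constructed the linear quadratic Gaussian (LQG) code, which applies to correlated noises as well. Gastpar, Lapidoth, Steinberg and Wigger \cite{GLSW} showed that linear-feedback codes approach the sum-capacity as the power tends to infinity, for every noise correlation.

The works closest to ours are \cite{ASW} and \cite{AW}. For \emph{independent} noises, Belhadj Amor, Steinberg and Wigger \cite{ASW} proved that the linear-feedback capacity region equals Ozarow's MAC region under a sum-power constraint. For \emph{correlated} noises, Belhadj Amor and Wigger \cite{AW} proved that it equals the linear-feedback region of a dual MAC whose power constraint depends on the noise correlation, and they derived an achievable region by applying Ozarow's scheme to that MAC. To our knowledge, the linear-feedback capacity region itself has not been evaluated for correlated noises, except for physically degraded channels, where feedback does not help \cite{EG}.

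{\bf\slshape Main Contributions:}
Our main result, Theorem~\ref{thm:region}, is a closed-form expression for the least power with which linear-feedback codes achieve a given rate pair. It holds for all noise variances and correlations. The resulting region contains the rates of all the linear-feedback schemes above, and no linear-feedback code can enlarge it, whatever its memory and its decoders.

Achievability follows from a new scheme in which one receiver keeps one state variable and the other keeps at most two. Theorem~\ref{thm:scheme} shows that its fixed point is unique and globally attracting, gives the power at the fixed point explicitly, and bounds the probability of error at every blocklength. The converse starts from the duality idea of \cite{ASW,AW}. Its new ingredient is a convexity property, Lemma~\ref{lem:convex}, which reduces the multi-letter problem to a single letter.

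Finally, for noises that are not perfectly correlated, Theorem~\ref{thm:scalar} determines the boundary points with positive rates that can be approached with one real message point per user. For example, if the noise correlation coefficient satisfies $\sigma_1/\sigma_2<\rho_z<1$, where $\sigma_i^2$ are the noise variances, then at every power the new scheme attains all boundary points with $0<R_1\le R_2$, while no OL scheme with any amount of memory approaches any of them.

Section~\ref{sec:prob} defines the problem and recalls the results we need. Section~\ref{sec:scheme} presents the scheme, Section~\ref{sec:opt} proves its optimality, and Section~\ref{sec:ex} contains examples and a discussion.

{\bf\slshape Notations:}
Column vectors are in boldface, and $\mx{A}\succeq\mx{B}$ means that the matrix $\mx{A}-\mx{B}$ is positive semidefinite. We write $\one=(1,1)^T$, and $\bv{e}_1,\bv{e}_2$ for the standard basis of $\mathbb{R}^2$. For a user index $i\in\{1,2\}$, the other user is $j=3-i$. Rates are in bits, $\log$ is to base $2$, and mutual informations are in nats.

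\section{Problem Definition and Previous Results}\label{sec:prob}

\subsection{Problem Definition}

At time $k=1,\dots,n$, receiver $i$ (Rx$_i$) observes the real signal
\[
Y_{i,k}=X_k+Z_{i,k},\qquad i=1,2.
\]
The pairs $(Z_{1,k},Z_{2,k})$ are i.i.d.\ zero-mean Gaussian, with variances $\sigma_1^2,\sigma_2^2>0$, correlation coefficient $\rho_z\in[-1,1]$, and covariance matrix $\mx{K}$. The messages $M_i$ are uniform on finite sets $\mathcal{M}_i$, and are independent of each other and of the noises. The encoder knows the messages and all past outputs, and it must satisfy
\begin{equation}\label{eq:power}
\sum_{k=1}^n\E\{X_k^2\}\le nP,
\end{equation}
where $P>0$. Rx$_i$ decodes $M_i$ from $\bv{Y}_i=(Y_{i,1},\dots,Y_{i,n})^T$ by an arbitrary rule, with probability of error $P_{e,i}^{(n)}$.

As in \cite{AWKJ,ASW}, a \emph{linear-feedback code} is one for which
\begin{equation}\label{eq:lin}
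\bv{X}=\bv{W}+\mx{B}_1\bv{Z}_1+\mx{B}_2\bv{Z}_2 ,
\end{equation}
where $\mx{B}_1,\mx{B}_2$ are deterministic strictly lower-triangular matrices and $\bv{W}$ is an arbitrary function of $(M_1,M_2)$. We also allow $\bv{W}$ to depend on private randomness of the encoder. An encoder that is linear in the past outputs, $\bv{X}=\bv{W}'+\mx{B}_1'\bv{Y}_1+\mx{B}_2'\bv{Y}_2$, takes the form \eqref{eq:lin} after solving for $\bv{X}$. A linear-feedback code is called \emph{scalar} if
\[
\bv{W}=\bv{f}_1\Theta_1+\bv{f}_2\Theta_2+\bv{W}_0 ,
\]
where $\bv{f}_i$ is deterministic, the message point $\Theta_i$ is a real-valued function of $M_i$, and $\bv{W}_0$ is independent of the messages and the noises.

A pair $(R_1,R_2)$ is \emph{achievable} by a class of codes if the class contains a sequence of codes satisfying \eqref{eq:power} with $|\mathcal{M}_i|\ge 2^{nR_i}$ and $P_{e,i}^{(n)}\to0$. The \emph{linear-feedback capacity region} $\mathcal{C}_{\rm lin}(P)$ is the closure of the set of pairs achievable by linear-feedback codes. The region $\mathcal{C}_{\rm sc}(P)$ is defined in the same way for scalar codes.

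We use the channel constants
\[
c=\rho_z\sigma_1\sigma_2,\qquad d_i=\sigma_i^2-c,\qquad D=d_1+d_2=\Var(Z_{1,k}-Z_{2,k}).
\]
One of the $d_i$ may be negative. If $D=0$, the two outputs coincide and $\mathcal{C}_{\rm lin}(P)$ is the triangle $R_1+R_2\le\frac12\log(1+P/\sigma_1^2)$. \emph{From now on $D>0$.} Let $\sigma_0^2=\det(\mx{K})/D=c+d_1d_2/D$ and $\bv{h}=(h_1,h_2)^T=(d_1,-d_2)^T/\sqrt D$. Then
\begin{equation}\label{eq:K}
\mx{K}=\sigma_0^2\one\one^T+\bv{h}\bv{h}^T,\qquad h_1-h_2=\sqrt D .
\end{equation}
With a rate pair we associate the numbers
\begin{equation}\label{eq:As}
A_i=2^{R_i},\qquad a_i=A_i^2-1,\qquad s=A_1^2A_2^2-1,
\end{equation}
which satisfy $s-a_i=a_jA_i^2$ and $s=a_1+a_2+a_1a_2$.

\subsection{A Short Review of Previous Results}

In the OL scheme each message is mapped to a pulse amplitude modulation (PAM) point $\Theta_i$. After an initialization, the encoder sends a linear combination of the two current estimation errors. Rx$_i$ corrects its estimate by the minimum mean square error (MMSE) estimate of its error given $Y_{i,k}$. In the EOL scheme the correction is based on $(Y_{i,k},Y_{i,k-1})$, and the rates are evaluated at a fixed point of the joint recursion for the error correlation and the output autocorrelations \cite[Thms.~1 and~2]{MKD}. All the coefficients in these schemes are deterministic. Hence OL, EOL, and their analogues with longer or unbounded memory are scalar codes.

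Our converse uses the following consequence of the capacity theorem for the Gaussian vector broadcast channel \cite{WSS} and of its duality with the MAC \cite{VJG}.

\begin{fact}\label{fact}
Consider the memoryless broadcast channel, without feedback, whose input is in $\mathbb{R}^n$ and whose $i$th output is the input plus Gaussian noise of covariance $\mx{N}_i\succ0$. If $(r_1,r_2)$, in nats per vector use, is achievable with average input energy $\mathcal{E}$, then there are $\Gamma_1,\Gamma_2\succeq0$ such that $\tr(\Gamma_1\mx{N}_1)+\tr(\Gamma_2\mx{N}_2)\le\mathcal{E}$ and
\[
2r_i\le\ln\det(\mx{I}+\Gamma_i),\quad i=1,2,\qquad 2(r_1+r_2)\le\ln\det(\mx{I}+\Gamma_1+\Gamma_2).
\]
\end{fact}
Here $\mx{N}_i^{1/2}\Gamma_i\mx{N}_i^{1/2}$ is the covariance of the $i$th input of the dual MAC, whose channel matrices are $\mx{N}_i^{-1/2}$.

\section{A New Scheme with Three State Variables}\label{sec:scheme}

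As in the OL scheme, the encoder sends a linear combination of scaled estimation errors. As in \cite{Elia,AMF}, these errors form the state of an unstable system which the encoder stabilizes, and the gains need not be the MMSE gains. The new feature is that Rx$_2$ runs the inverse of a second-order all-pass filter with a free parameter $\tau$. We realize this filter in the normalized lattice form of \cite{GM}. For the role of all-pass filters in point-to-point feedback coding see \cite{Kim}.

{\bf\slshape Setup:}
Fix $R_1,R_2>0$ and $\tau\in[-1,1]$. Let $\gamma=1/A_2$, $\bar\gamma=\sqrt{1-\gamma^2}$ and $\bar\tau=\sqrt{1-\tau^2}$. Define $\bv{p},\bv{q},\mx{L}$ as the blocks of the orthogonal matrix
\[
\mx{O}=\begin{bmatrix}\gamma&\bv{q}^T\\ \bv{p}&\mx{L}\end{bmatrix}
=\left[\begin{array}{c|cc}\gamma&\bar\gamma\tau&\bar\gamma\bar\tau\\ \hline \bar\gamma&-\gamma\tau&-\gamma\bar\tau\\ 0&\bar\tau&-\tau\end{array}\right].
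\]
If $\tau=\pm1$, delete the last row and column, so that $\mx{O}$ is a $2\times2$ orthogonal matrix and $\mx{L}=-\gamma\tau$. If $|\tau|<1$, the characteristic polynomial of $\mx{L}$ is $\lambda^2+\tau(1+\gamma)\lambda+\gamma$. In both cases the eigenvalues of $\mx{L}$ lie in the open unit disc, and
\[
w(\tau)\triangleq\gamma+\bv{q}^T(A_1\mx{I}-\mx{L})^{-1}\bv{p}
=\gamma+\frac{(1-\gamma^2)(1+\tau A_1)}{A_1^2+\tau(1+\gamma)A_1+\gamma}.
\]
This function is continuous on $[-1,1]$, so it takes every value in $[w_-,w_+]$, where
\begin{equation}\label{eq:wpm}
w_\pm\triangleq w(\pm1)=\frac{A_1\pm A_2}{A_1A_2\pm1}=\frac{a_1A_2\pm a_2A_1}{s}.
\end{equation}
We require $w(\tau)\ne0$ and set
\[
v=\frac1{w(\tau)},\qquad \beta=A_1-\frac1{A_1},\qquad
\bell^T=\beta v\,\bv{q}^T(A_1\mx{I}-\mx{L})^{-1},\qquad
\mx{F}=\mx{L}-A_2\bv{p}\bv{q}^T .
\]
Since $\det\mx{O}=\gamma\det\mx{F}$, we have $|\det\mx{F}|=A_2$.

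{\bf\slshape Initialization:}
The message $M_1$ is mapped to a real point $\Theta_1$, and $M_2$ is mapped to a point $\bm{\Theta}_2$ of the same dimension as $\bv{p}$. The constellations are specified in the proof of Theorem~\ref{thm:scheme}. Set $\eps_{1,0}=\Theta_1$ and $\beps_{2,0}=\bm{\Theta}_2$.

{\bf\slshape Encoding:}
Let $\xi_k=\eps_{1,k}-\bell^T\beps_{2,k}$. At time $k$ the encoder sends
\begin{equation}\label{eq:enc}
X_k=\gamma\xi_{k-1}+\bv{q}^T\beps_{2,k-1},
\end{equation}
and then uses the feedback to compute
\begin{equation}\label{eq:upd}
\eps_{1,k}=A_1\eps_{1,k-1}-\beta vY_{1,k},\qquad
\beps_{2,k}=\mx{F}\beps_{2,k-1}+A_2\bv{p}\,Y_{2,k}.
\end{equation}

{\bf\slshape Decoding:}
Each receiver runs its own recursion in \eqref{eq:upd} from the zero state and negates the result. At time $n$, Rx$_1$ thus obtains $A_1^n\Theta_1-\eps_{1,n}$ and Rx$_2$ obtains $\mx{F}^n\bm{\Theta}_2-\beps_{2,n}$. Each selects the nearest possible value of $A_1^n\Theta_1$ or $\mx{F}^n\bm{\Theta}_2$, respectively.

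This is a linear-feedback code, and it is scalar when $\tau=\pm1$. Let $\bv{S}_k=(\eps_{1,k},\beps_{2,k}^T)^T$ be its state, and let $\Sigma_k=\E\{\bv{S}_k\bv{S}_k^T\}$.

\begin{theorem}\label{thm:scheme}
Let $R_1,R_2>0$ and $\tau\in[-1,1]$ with $w(\tau)\neq0$.

(a) The recursion $\Sigma_{k-1}\mapsto\Sigma_k$ has a unique fixed point, to which it converges exponentially from every initialization. At the fixed point, $\E\{X_k^2\}$ equals
\begin{equation}\label{eq:Pbar}
\bar P(v)\triangleq a_2\sigma_2^2+a_1\Var\big(vZ_{1,k}+(A_2-v)Z_{2,k}\big).
\end{equation}

(b) Suppose that $P>\bar P(v)$, or that $P=\bar P(v)$ and $|\rho_z|<1$. Then there is a constant $C$ such that, for every $n\ge1$ and $\delta\in(0,1)$, the constellations can be chosen so that $\E\{X_k^2\}\le P$ for all $k$, $P_{e,i}^{(n)}\le\delta$, and
\begin{equation}\label{eq:finite}
\log|\mathcal{M}_i|\ge nR_i-2\log\Big(1+\sqrt{2\ln(2/\delta)}\Big)-C,\qquad i=1,2.
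\end{equation}
The bounds on the power and the error hold conditionally on each message pair.
\end{theorem}

\begin{proof}
{\bf\slshape Fixed point:}
Substituting \eqref{eq:enc} into the second recursion of \eqref{eq:upd} gives
\begin{equation}\label{eq:lossless}
\begin{bmatrix}Y_{2,k}\\ \beps_{2,k}\end{bmatrix}
=\mx{O}\begin{bmatrix}\xi_{k-1}+A_2Z_{2,k}\\ \beps_{2,k-1}\end{bmatrix}.
\end{equation}
The definition of $\bell$ gives $\bell^T\mx{L}=A_1\bell^T-\beta v\bv{q}^T$ and $\bell^T\bv{p}=\beta(1-\gamma v)$. Therefore
\begin{align}
\xi_k&=A_1(\xi_{k-1}+\bell^T\beps_{2,k-1})-\beta v(\gamma\xi_{k-1}+\bv{q}^T\beps_{2,k-1}+Z_{1,k})\nonumber\\
&\qquad-\bell^T\mx{L}\beps_{2,k-1}-\bell^T\bv{p}\,(\xi_{k-1}+A_2Z_{2,k})\nonumber\\
&=\xi_{k-1}/A_1-\beta\zeta_k,\qquad \zeta_k\triangleq vZ_{1,k}+(A_2-v)Z_{2,k}.\label{eq:xi}
\end{align}
Write $X_k=\bv{g}^T\bv{S}_{k-1}$ and $\bv{S}_k=\mx{C}\bv{S}_{k-1}+\mx{J}(Z_{1,k},Z_{2,k})^T$, where, in block-diagonal notation,
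\[
\mx{J}=\diag(-\beta v,A_2\bv{p}),\qquad \mx{C}=\diag(A_1,\mx{F})+\mx{J}\one\bv{g}^T .
\]
By \eqref{eq:lossless} and \eqref{eq:xi}, in the coordinates $(\xi_k,\beps_{2,k})$ the matrix $\mx{C}$ is block triangular with diagonal blocks $1/A_1$ and $\mx{L}$. Its spectral radius is thus less than one. Hence the recursion
\begin{equation}\label{eq:lyap}
\Sigma_k=\mx{C}\Sigma_{k-1}\mx{C}^T+\mx{J}\mx{K}\mx{J}^T
\end{equation}
converges exponentially to its unique fixed point $\sum_{l\ge0}\mx{C}^l\mx{J}\mx{K}\mx{J}^T(\mx{C}^T)^l$.

At the fixed point, \eqref{eq:xi} gives $\E\{\xi_k^2\}=\beta^2\Var(\zeta_k)/(1-A_1^{-2})=a_1\Var(\zeta_k)$. Take expected squared norms in \eqref{eq:lossless}. Since $\mx{O}$ is orthogonal and $\E\|\beps_{2,k}\|^2=\E\|\beps_{2,k-1}\|^2$, we get $\E\{X_k^2\}+\sigma_2^2=a_1\Var(\zeta_k)+A_2^2\sigma_2^2$. This is \eqref{eq:Pbar}.

{\bf\slshape Power:}
Choose $\eta\ge0$ such that $\mx{K}'=\mx{K}+\eta\mx{I}\succ0$ and such that \eqref{eq:Pbar}, evaluated for the noise covariance $\mx{K}'$, is at most $P$. Let $\Sigma'$ be the fixed point for $\mx{K}'$, so that $\bv{g}^T\Sigma'\bv{g}\le P$.

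The columns of $\mx{J}$ and $\mx{C}\mx{J}$ have the same span as those of $\mx{J}$ and $\diag(A_1,\mx{F})\mx{J}$. This span is the whole state space, because $\beta v\ne0$, $\bv{p}\ne\bv{0}$, and, for $|\tau|<1$, the second coordinates of $\bv{p}$ and $\mx{F}\bv{p}$ are $0$ and $\bar\tau\bar\gamma\ne0$. Hence $\Sigma'\succ0$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be its extreme eigenvalues, and let $r=\sqrt{\lambda_{\min}/3}$.

The constellations below satisfy $\|\bv{S}_0\|^2\le3r^2$, so $\bv{S}_0\bv{S}_0^T\preceq\Sigma'$. Condition on any message pair. Induction in \eqref{eq:lyap} gives $\Sigma_k\preceq\Sigma'$, and thus $\E\{X_k^2\}\le P$, for all $k$.

{\bf\slshape Probability of error:}
Let $t=\sqrt{2\ln(2/\delta)}$ and $\Delta=(1+t)\sqrt{\lambda_{\max}}$. Take a singular value decomposition $\mx{F}^n=\mx{U}\diag(\omega_l)\mx{V}^T$. Let the $l$th coordinate of $\mx{V}^T\bm{\Theta}_2$ range over $\lfloor r\omega_l/\Delta\rfloor+1$ PAM points in $[-r,r]$ with spacing $2\Delta/\omega_l$. Choose the constellation of $\Theta_1$ in the same way, with $A_1^n$ in place of $\mx{F}^n$. Since $\prod_l\omega_l=A_2^n$ and $r<\Delta$, we have $|\mathcal{M}_i|\ge A_i^n(r/\Delta)^2$. This is \eqref{eq:finite} with $C=\log(3\lambda_{\max}/\lambda_{\min})$.

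The points $\mx{U}^T\mx{F}^n\bm{\Theta}_2$ lie on a grid of spacing $2\Delta$. So Rx$_2$ can err only if some coordinate of $\mx{U}^T\beps_{2,n}$ has modulus at least $\Delta$. Given the messages, each coordinate is Gaussian, and the modulus of its mean and its standard deviation are at most $\sqrt{\lambda_{\max}}$. Each of the at most two coordinates therefore contributes at most $e^{-t^2/2}=\delta/2$ to the probability of error. The same argument applies to Rx$_1$.
\end{proof}

In particular, if $\bar P(v)<P$, then every pair $(R_1',R_2')$ with $R_i'<R_i$ is achievable, and so $(R_1,R_2)\in\mathcal{C}_{\rm lin}(P)$.

\section{Optimality of the New Scheme}\label{sec:opt}

\subsection{The Linear-Feedback Capacity Region}

For $R_1,R_2>0$ and $i\in\{1,2\}$, consider the condition
\begin{equation}\label{eq:cond}
A_1A_2|d_j|\le|a_id_i-d_j|,
\end{equation}
in the notation \eqref{eq:As}, and define
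\begin{equation}\label{eq:Pstar}
P^*(R_1,R_2)\triangleq
\begin{cases}
\sigma_i^2a_i+\sigma_0^2(s-a_i), & \text{if \eqref{eq:cond} holds for user $i$},\\[1ex]
cs+(a_1d_1+a_2d_2)\left(\dfrac{A_1A_2\pm1}{A_1\pm A_2}\right)^2, & \text{if \eqref{eq:cond} holds for neither user}.
\end{cases}
\end{equation}
The upper signs apply when $a_1d_1+a_2d_2\ge0$. The lower signs apply otherwise, and then $A_1\ne A_2$ because $D>0$. If \eqref{eq:cond} holds for both users, the two values agree, by Lemma~\ref{lem:minmax} below. When $R_j=0$ we set $P^*=\sigma_i^2a_i$.

\begin{theorem}\label{thm:region}
For every $P>0$, $\sigma_1,\sigma_2>0$ and $\rho_z\in[-1,1]$ with $D>0$,
\[
\mathcal{C}_{\rm lin}(P)=\{(R_1,R_2)\in[0,\infty)^2:\ P^*(R_1,R_2)\le P\}.
\]
This region is the closure of the set of rates achieved by the scheme of Section~\ref{sec:scheme} and by the same scheme with the users interchanged.
\end{theorem}

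The proof uses three lemmas. For numbers $0\le a_i<s$ and $m\in\mathbb{R}$, define
\begin{equation}\label{eq:G}
G_i(m)\triangleq a_ih_i^2+\frac{(m-a_ih_i)^2}{s-a_i}
=\frac{m^2}{s}+\frac{a_i(m-sh_i)^2}{s(s-a_i)} .
\end{equation}
On the convex set $\mathcal{D}=\{(x_1,x_2,y):0\le x_1,x_2<y\}$, define
\[
\Phi(x_1,x_2,y)\triangleq\sigma_0^2s+\min_{m\in\mathbb{R}}\max\{G_1(m),G_2(m)\},
\qquad\text{where } a_i=e^{x_i}-1,\quad s=e^y-1 .
\]
A rate pair corresponds to $x_i=2R_i\ln2$ and $y=x_1+x_2$, in agreement with \eqref{eq:As}. The first lemma relates $\Phi$, $P^*$, and the power of the scheme.

\begin{lemma}\label{lem:minmax}
Let $R_1,R_2>0$ and $x_i=2R_i\ln2$. Then $P^*(R_1,R_2)=\Phi(x_1,x_2,x_1+x_2)$. After possibly interchanging the users, there is a $\tau$ with $w(\tau)\ne0$ and $\bar P(1/w(\tau))=P^*(R_1,R_2)$. If \eqref{eq:cond} holds strictly for neither user, one can take $\tau\in\{-1,1\}$. Moreover,
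\begin{equation}\label{eq:sandwich}
\sigma_i^2a_i\le P^*(R_1,R_2)\le\sigma_i^2a_i+\sigma_j^2(s-a_i),\qquad i=1,2.
\end{equation}
\end{lemma}

\begin{proof}
Parametrize $m=sh_2+a_1A_2\sqrt D\,v$ by $v\in\mathbb{R}$. By \eqref{eq:K}, the variance in \eqref{eq:Pbar} is $\sigma_0^2A_2^2+(A_2h_2+\sqrt Dv)^2$. Since $m-a_2h_2=a_1A_2(A_2h_2+\sqrt Dv)$, we obtain the first equality in
\begin{equation}\label{eq:PG}
\bar P(v)=\sigma_0^2s+G_2(m)=cs+d_2(s-2a_1A_2v)+a_1Dv^2 .
\end{equation}
The second follows by expanding \eqref{eq:Pbar} directly. Also $m-sh_1=\sqrt D(a_1A_2v-s)$, so the second form in \eqref{eq:G} gives
\begin{equation}\label{eq:diff}
G_2(m)-G_1(m)=\frac{a_1D}{sa_2A_1^2}\Big[(a_2A_1v)^2-(a_1A_2v-s)^2\Big].
\end{equation}
By \eqref{eq:wpm}, $G_2(m)\ge G_1(m)$ if and only if $v\ne0$ and $1/v\in[w_-,w_+]$, with equality exactly at the endpoints.

Let $m^*$ minimize $\max\{G_1,G_2\}$. Interchanging the users replaces $(h_1,h_2,m)$ by $(-h_2,-h_1,-m)$ and leaves the minimum unchanged, so we may assume $G_2(m^*)\ge G_1(m^*)$. The corresponding $v$ then equals $1/w(\tau)$ for some $\tau$, and $\bar P(v)=\Phi(x_1,x_2,x_1+x_2)$ by \eqref{eq:PG}.

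We now evaluate the minimum. The parabola $G_i$ has its vertex at $a_ih_i$. Using $s=a_1+a_2+a_1a_2$,
\begin{align}
(s-a_j)\big[G_i(a_ih_i)-G_j(a_ih_i)\big]
&=a_j\big[a_i^2h_i^2+2a_ih_ih_j-sh_j^2\big]\nonumber\\
&=\frac{a_j}{D}\big[(a_id_i-d_j)^2-A_1^2A_2^2d_j^2\big].\label{eq:vertex}
\end{align}
If \eqref{eq:cond} holds for user $i$, the vertex of $G_i$ is therefore a minimizer, and $\Phi=\sigma_0^2s+a_ih_i^2$. This is the first line of \eqref{eq:Pstar}, because $h_i^2=\sigma_i^2-\sigma_0^2$.

If $G_i(m^*)>G_j(m^*)$, then $m^*$ is the vertex of $G_i$, and \eqref{eq:cond} holds strictly for user $i$. So when \eqref{eq:cond} holds strictly for neither user, $m^*$ is a crossing point of the parabolas, and we can take $\tau\in\{-1,1\}$. At a crossing point, \eqref{eq:diff} and the identity $a_2^2A_1^2-a_1^2A_2^2=s(a_2-a_1)$ give $s-2a_1A_2v=(a_2-a_1)v^2$. Then \eqref{eq:PG} becomes
\begin{equation}\label{eq:cross}
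\bar P(v)=cs+(a_1d_1+a_2d_2)v^2 .
\end{equation}
The crossing points are $v=1/w_+$ and, if $w_-\neq0$, $v=1/w_-$. Since $|w_-|<w_+$, the least value of \eqref{eq:cross} is the second line of \eqref{eq:Pstar}.

The lower bound in \eqref{eq:sandwich} follows from $G_i\ge a_ih_i^2$ and $s\ge a_i$. For the upper bound with $i=2$, take $v=A_2$. The bracket in \eqref{eq:diff} is then $a_2^2s>0$, so $P^*\le\bar P(A_2)=\sigma_2^2a_2+\sigma_1^2(s-a_2)$. The case $i=1$ is symmetric.
\end{proof}

\begin{remark}\label{rem:lqg}
For $\tau=\pm1$ the power \eqref{eq:cross} is that of the LQG code \cite{AMF} with real open-loop eigenvalues $A_1$ and $\mp A_2$. The values $|\tau|<1$ interpolate between these two codes.
\end{remark}

The second lemma is the main step of the converse.

\begin{lemma}\label{lem:convex}
(a) Let $(x_1,x_2,y)\in\mathcal{D}$, $a_i=e^{x_i}-1$ and $s=e^y-1$. If a symmetric $2\times2$ matrix $\mx{Q}$ satisfies $\one^T\mx{Q}\one=s$ and $\mx{Q}\succeq a_i\bv{e}_i\bv{e}_i^T$ for $i=1,2$, then $\tr(\mx{K}\mx{Q})\ge\Phi(x_1,x_2,y)$.

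(b) The function $\Phi$ is continuous and jointly convex on $\mathcal{D}$, and it is nondecreasing in $x_1$ and in $x_2$.

(c) The function $P^*$ is continuous, convex, and nondecreasing in each rate on $[0,\infty)^2$.
\end{lemma}

\begin{proof}
(a) Let $m=\one^T\mx{Q}\bv{h}$. The Cauchy--Schwarz inequality for the form $\mx{Q}-a_i\bv{e}_i\bv{e}_i^T\succeq0$ gives
\[
(m-a_ih_i)^2\le(s-a_i)(\bv{h}^T\mx{Q}\bv{h}-a_ih_i^2).
\]
Thus $\bv{h}^T\mx{Q}\bv{h}\ge G_i(m)$ for both $i$. By \eqref{eq:K}, $\tr(\mx{K}\mx{Q})=\sigma_0^2s+\bv{h}^T\mx{Q}\bv{h}$, and the claim follows.

(b) Monotonicity follows from the second form in \eqref{eq:G}. Continuity holds because $m$ can be restricted to the segment between $a_1h_1$ and $a_2h_2$. As $\sigma_0^2(e^y-1)$ is convex, it remains to prove that $\Psi\triangleq\min_m\max_iG_i(m)$ is convex. We show that at every point $\Psi$ is touched from below by a smooth function whose Hessian at that point is positive semidefinite.

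Fix a point of $\mathcal{D}$, mark all quantities at this point by $\circ$, and let $m^\circ$ be the minimizer there. Set
\[
\kappa_i=\frac{a_i^\circ h_i-m^\circ}{s^\circ-a_i^\circ},
\]
so that the derivative of $G_i^\circ$ at $m^\circ$ is $-2\kappa_i$. By optimality of $m^\circ$, there are weights $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=1$, supported on the indices for which $G_i^\circ(m^\circ)=\Psi^\circ$, such that
\begin{equation}\label{eq:stat}
\mu_1\kappa_1+\mu_2\kappa_2=0 .
\end{equation}
At an arbitrary point of $\mathcal{D}$, and for all real $m$ and $t$, completing the square gives
\[
G_i(m)\ge a_ih_i^2+2t\kappa_i(a_ih_i-m)-t^2\kappa_i^2(s-a_i).
\]
Average these inequalities with the weights $\mu_i$. The variable $m$ drops out by \eqref{eq:stat}. With the choice $t=e^{-(y-y^\circ)/2}$ we obtain
\begin{align*}
\Psi\ge\Lambda&\triangleq\sum_i\mu_i\big[a_i(h_i+t\kappa_i)^2-st^2\kappa_i^2\big]\\
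&=\sum_i\mu_i\big[e^{x_i}(h_i+t\kappa_i)^2-2th_i\kappa_i-h_i^2-e^{y^\circ}\kappa_i^2\big],
\end{align*}
with equality at the chosen point. Along the line $x_i=x_i^\circ+\theta u_i$, $y=y^\circ+2\theta z$, we have $t=e^{-\theta z}$, and
\begin{align*}
\frac{d^2\Lambda}{d\theta^2}\bigg|_{\theta=0}
&=\sum_i\mu_i\Big[e^{x_i^\circ}\big(h_i^2u_i^2+2h_i\kappa_i(u_i-z)^2+\kappa_i^2(u_i-2z)^2\big)-2h_i\kappa_iz^2\Big]\\
&=\sum_i\mu_ie^{x_i^\circ}\big(h_iu_i+\kappa_i(u_i-2z)\big)^2+2z^2\sum_i\mu_i\kappa_ia_i^\circ h_i .
\end{align*}
This is nonnegative, because \eqref{eq:stat} gives
\[
\sum_i\mu_i\kappa_ia_i^\circ h_i=\sum_i\mu_i\kappa_i(a_i^\circ h_i-m^\circ)=\sum_i\mu_i\kappa_i^2(s^\circ-a_i^\circ)\ge0 .
\]

Now suppose that on some segment in $\mathcal{D}$, parametrized by $\theta\in[0,1]$, the function $\Psi$ exceeds its chord $\chi$ somewhere. For small $\eta>0$, the continuous function $\Psi-\chi+\eta(\theta^2-\theta)$ attains its maximum at an interior point. For the minorant $\Lambda$ constructed at that point, $\Lambda-\chi+\eta(\theta^2-\theta)$ also has a maximum there. Its second derivative there is at least $2\eta$, a contradiction. Hence $\Psi$ is convex.

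(c) By Lemma~\ref{lem:minmax} and part (b), $P^*$ is continuous and convex for positive rates. By \eqref{eq:sandwich} it is continuous up to the axes, and hence convex on $[0,\infty)^2$. By \eqref{eq:sandwich} again, for fixed $R_i$ the convex function $R_j\mapsto P^*$ is minimized at $R_j=0$, so it is nondecreasing.
\end{proof}

The third lemma is the form of MAC duality that we need. The transposition and time reversal in it are the idea of \cite{ASW,AW}, and the chain-rule step follows Ozarow's converse \cite{Oz}. We include a short proof. Given a code \eqref{eq:lin}, let
\[
\bv{V}=\mx{B}_1\bv{Z}_1+\mx{B}_2\bv{Z}_2,\qquad \tilde{\bv{Z}}_i=\bv{Z}_i+\bv{V},\qquad \mx{N}_i=\Cov(\tilde{\bv{Z}}_i).
\]
Then $\bv{Y}_i=\bv{W}+\tilde{\bv{Z}}_i$, with $\tilde{\bv{Z}}_i$ independent of $(M_1,M_2,\bv{W})$, and $\E\|\bv{W}\|^2+\E\|\bv{V}\|^2\le nP$. Also $\mx{N}_i\succ0$, since $Z_{i,k}$ is independent of $V_k$ and of the earlier entries of $\tilde{\bv{Z}}_i$.

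For $\Gamma_1,\Gamma_2\succeq0$, let $\bv{U}_0,\bv{U}_1,\bv{U}_2$ be zero-mean Gaussian vectors with covariances $\mx{I},\Gamma_1,\Gamma_2$, independent of each other and of the noises. Let $\bv{T}=\bv{U}_0+\bv{U}_1+\bv{U}_2$ and $\bv{T}_{>k}=(T_{k+1},\dots,T_n)^T$. Define the deterministic quantities
\[
\mx{Q}_k=\Cov\big((U_{1,k},U_{2,k})^T\,\big|\,\bv{T}_{>k}\big),\qquad
s_k=\one^T\mx{Q}_k\one,\qquad
a_{i,k}=\Var(U_{i,k}\,|\,\bv{U}_j,\bv{T}_{>k}).
\]
Let $x_{i,k}=\ln(1+a_{i,k})$ and $y_k=\ln(1+s_k)$, and let $\bar x_i$ and $\bar y$ be their averages over $k$.

\begin{lemma}\label{lem:dual}
We have $\mx{Q}_k\succeq a_{i,k}\bv{e}_i\bv{e}_i^T$ for all $i$ and $k$, and
\begin{gather}
n\bar x_i=\ln\det(\mx{I}+\Gamma_i),\qquad n\bar y=\ln\det(\mx{I}+\Gamma_1+\Gamma_2),\label{eq:dets}\\
\sum_{k=1}^n\tr(\mx{K}\mx{Q}_k)\le\tr(\Gamma_1\mx{N}_1)+\tr(\Gamma_2\mx{N}_2)+\E\|\bv{V}\|^2 .\label{eq:cost}
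\end{gather}
If $\Gamma_1,\Gamma_2\succ0$, then $a_{i,k}<s_k$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
Conditioning also on $\bv{U}_j$ reduces the covariance $\mx{Q}_k$ to $a_{i,k}\bv{e}_i\bv{e}_i^T$, which gives the first claim. We have $\Var(T_k|\bv{T}_{>k})=1+s_k$ and $\Var(T_k|\bv{U}_j,\bv{T}_{>k})=1+a_{i,k}$. Their products over $k$ are the determinants of $\Cov(\bv{T})$ and $\Cov(\bv{T}|\bv{U}_j)$, which gives \eqref{eq:dets}. If $\Gamma_j\succeq\eta\mx{I}$, then $\bv{U}_j$ can be written as a sum of two independent Gaussian vectors, one of them white with variance $\eta$. The $k$th entry of the white vector is independent of $\bv{T}_{>k}$ and of the other summands of $T_k$, so $s_k\ge a_{i,k}+\eta$.

For \eqref{eq:cost}, let $\tilde{\bv{U}}_i=\bv{U}_i+\mx{B}_i^T\bv{T}$ for $i=1,2$. Then
\[
\bv{Z}_1^T\tilde{\bv{U}}_1+\bv{Z}_2^T\tilde{\bv{U}}_2
=\bv{U}_1^T\tilde{\bv{Z}}_1+\bv{U}_2^T\tilde{\bv{Z}}_2+\bv{U}_0^T\bv{V}.
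\]
The second moment of the right side equals the right side of \eqref{eq:cost}. The second moment of the left side is $\sum_k\tr(\mx{K}\tilde{\mx{Q}}_k)$, where $\tilde{\mx{Q}}_k$ is the covariance of $(\tilde U_{1,k},\tilde U_{2,k})^T$. Since $\mx{B}_i^T$ is strictly upper triangular, $\tilde U_{i,k}-U_{i,k}$ is a function of $\bv{T}_{>k}$. Hence $\tilde{\mx{Q}}_k\succeq\mx{Q}_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
{\bf\slshape Achievability:}
By Lemma~\ref{lem:minmax} and Theorem~\ref{thm:scheme}, every pair of positive rates with $P^*<P$ is a limit of pairs achieved by the scheme. Such pairs are dense in $\{P^*\le P\}$, because $P^*$ is continuous and convex and $P^*(0,0)=0$.

{\bf\slshape Converse:}
Fix a linear-feedback code of length $n$ satisfying \eqref{eq:power}. Let $r_i=I(M_i;\bv{Y}_i)$ and $\eta>0$. On the memoryless vector channel with noise covariances $\mx{N}_1,\mx{N}_2$, the pair $(r_1,r_2)$ is achievable without feedback with energy $\E\|\bv{W}\|^2+\eta$. Indeed, take independent random codes with i.i.d.\ uniform letters from $\mathcal{M}_1$ and $\mathcal{M}_2$, map each pair of letters to $\bv{W}$, and let Rx$_i$ decode over the memoryless channel $M_i\to\bv{Y}_i$.

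Take $\Gamma_1,\Gamma_2$ from Fact~\ref{fact}. Adding a small multiple of $\mx{I}$ to each preserves the rate inequalities, so we may assume that $\Gamma_i\succ0$ and $\sum_i\tr(\Gamma_i\mx{N}_i)\le\E\|\bv{W}\|^2+2\eta$. Lemmas~\ref{lem:dual} and~\ref{lem:convex} and Jensen's inequality give
\[
P+\frac{2\eta}{n}\ge\frac1n\sum_k\tr(\mx{K}\mx{Q}_k)\ge\frac1n\sum_k\Phi(x_{1,k},x_{2,k},y_k)\ge\Phi(\bar x_1,\bar x_2,\bar y).
\]
By \eqref{eq:dets}, $2r_i/n\le\bar x_i$ and $2(r_1+r_2)/n\le\bar y\le\bar x_1+\bar x_2$. The last inequality holds because
\[
\frac{\det(\mx{I}+\Gamma_1+\Gamma_2)}{\det(\mx{I}+\Gamma_1)}=\det\big(\mx{I}+\Gamma_2^{1/2}(\mx{I}+\Gamma_1)^{-1}\Gamma_2^{1/2}\big)\le\det(\mx{I}+\Gamma_2).
\]
Hence there are $x_i'\in[2r_i/n,\bar x_i]$ with $x_1'+x_2'=\bar y$. The monotonicity statements of Lemma~\ref{lem:convex} now yield
\[
P+\frac{2\eta}{n}\ge\Phi(x_1',x_2',x_1'+x_2')\ge P^*\Big(\frac{r_1}{n\ln2},\frac{r_2}{n\ln2}\Big).
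\]
Along a sequence of codes achieving $(R_1,R_2)$, Fano's inequality gives $\liminf r_i/(n\ln2)\ge R_i$. As $P^*$ is continuous and nondecreasing, $P^*(R_1,R_2)\le P$. This inequality is preserved under closure.
\end{proof}

\subsection{The Limits of Estimators with Memory}

We next determine when the third state variable can be replaced by memory in the estimators or in the encoder.

\begin{theorem}\label{thm:scalar}
Let $|\rho_z|<1$, $R_1,R_2>0$ and $P=P^*(R_1,R_2)$. Then $(R_1,R_2)\in\mathcal{C}_{\rm sc}(P)$ if and only if \eqref{eq:cond} holds with strict inequality for neither user.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:cond} is strict for neither user. Lemma~\ref{lem:minmax} then provides $\tau\in\{-1,1\}$ with $\bar P(v)=P$. The scheme is scalar, and Theorem~\ref{thm:scheme}(b) applies.

Conversely, suppose that \eqref{eq:cond} is strict for, say, $i=2$. Then $d_2\ne0$, so
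\[
P=\sigma_0^2s+h_2^2a_2,\qquad \sigma_0^2>0,\quad h_2^2>0 .
\]
Let $x_i=2R_i\ln2$ and $y=x_1+x_2$. If $(R_1,R_2)\in\mathcal{C}_{\rm sc}(P)$, a diagonal argument gives scalar codes of lengths $n\to\infty$ which satisfy \eqref{eq:power}, whose rates tend to $(R_1,R_2)$, and whose probabilities of error vanish. We derive a contradiction.

{\bf\slshape A dual of rank one:}
Let $\lambda_i$ be the least eigenvalue of $\mx{N}_i$, with unit eigenvector $\bv{u}_i$. Since $\Var(\Theta_i)\|\bv{f}_i\|^2\le nP$,
\[
I(M_i;\bv{Y}_i)\le I(M_i;\bv{Y}_i|M_j,\bv{W}_0)\le\tfrac12\ln(1+nP/\lambda_i).
\]
By Fano's inequality, $\ln(1/\lambda_i)\ge nx_i-o(n)$. In particular $\lambda_i\to0$. Apply Lemma~\ref{lem:dual} with $\Gamma_i=\bv{u}_i\bv{u}_i^T/\lambda_i$. This gives
\begin{equation}\label{eq:r1}
\bar x_i\ge x_i-o(1),\qquad \frac1n\sum_k\tr(\mx{K}\mx{Q}_k)\le P+\frac2n .
\end{equation}
Let $\psi\in[0,\pi]$ be the angle between $\bv{u}_1$ and $\bv{u}_2$. The variable $\bv{u}_1^T(\tilde{\bv{Z}}_1-\tilde{\bv{Z}}_2)=\bv{u}_1^T(\bv{Z}_1-\bv{Z}_2)$ has variance $D$. Splitting $\bv{u}_1$ along and across $\bv{u}_2$, we get
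\[
\sqrt D\le\sqrt{\lambda_1}+\sqrt{\lambda_2}+\sqrt{\tr\mx{N}_2}\,\sin\psi .
\]
As $\tr\mx{N}_2\le n(P+\sigma_2^2)$, it follows that $n\sin^2\psi$ is bounded away from zero for large $n$. Furthermore,
\[
\det(\mx{I}+\Gamma_1+\Gamma_2)=1+\frac1{\lambda_1}+\frac1{\lambda_2}+\frac{\sin^2\psi}{\lambda_1\lambda_2}
\ge\sin^2\psi\,\det(\mx{I}+\Gamma_1)\det(\mx{I}+\Gamma_2).
\]
Therefore
\begin{equation}\label{eq:r2}
\bar y\ge\bar x_1+\bar x_2-o(1)\ge y-o(1).
\end{equation}

{\bf\slshape Convergence of $\mx{Q}_k$:}
Let $\mx{H}_k=\mx{Q}_k-a_{2,k}\bv{e}_2\bv{e}_2^T\succeq0$ and $\varphi(u)=e^u-1-u\ge0$. We have $\tr(\mx{K}\mx{Q}_k)=\sigma_0^2s_k+h_2^2a_{2,k}+\bv{h}^T\mx{H}_k\bv{h}$, so the second inequality in \eqref{eq:r1} reads
\begin{multline*}
\frac1n\sum_k\Big[\sigma_0^2e^y\varphi(y_k-y)+h_2^2e^{x_2}\varphi(x_{2,k}-x_2)+\bv{h}^T\mx{H}_k\bv{h}\Big]\\
+\sigma_0^2e^y(\bar y-y)+h_2^2e^{x_2}(\bar x_2-x_2)\le\frac2n .
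\end{multline*}
The average is nonnegative, and each of the last two terms is at least $-o(1)$. Hence all three tend to zero. In particular $\bar y\to y$ and $\bar x_2\to x_2$, so \eqref{eq:r2} gives
\begin{equation}\label{eq:r3}
\limsup\bar x_1\le x_1 .
\end{equation}
Now let $k$ be uniform on $\{1,\dots,n\}$. Since the average tends to zero, $s_k\to s$, $a_{2,k}\to a_2$ and $\bv{h}^T\mx{H}_k\bv{h}\to0$ in probability. By the Cauchy--Schwarz inequality, $\one^T\mx{H}_k\bv{h}\to0$ as well. The vectors $\one$ and $\bv{h}$ form a basis of $\mathbb{R}^2$, so $\mx{Q}_k$ converges in probability to the symmetric matrix $\mx{Q}^\circ$ defined by
\[
\one^T\mx{Q}^\circ\one=s,\qquad \one^T\mx{Q}^\circ\bv{h}=a_2h_2,\qquad \bv{h}^T\mx{Q}^\circ\bv{h}=a_2h_2^2 .
\]

{\bf\slshape The contradiction:}
In the basis $(\one,\bv{h})$, the quadratic form $\mx{Q}^\circ-a_1\bv{e}_1\bv{e}_1^T$ has first diagonal entry $s-a_1>0$ and Schur complement $G_2(a_2h_2)-G_1(a_2h_2)$. The latter is positive by \eqref{eq:vertex} and the strictness of \eqref{eq:cond}. The form is thus positive definite, and so
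\[
a^\circ\triangleq\det(\mx{Q}^\circ)/[\mx{Q}^\circ]_{22}>a_1 .
\]
Since $\Gamma_2$ has rank one, the entry $U_{2,k}$ determines $\bv{U}_2$ whenever $[\mx{Q}_k]_{22}>0$, and in that case $a_{1,k}=\det(\mx{Q}_k)/[\mx{Q}_k]_{22}$. Hence $a_{1,k}\to a^\circ$ in probability. As $x_{1,k}\ge0$, we conclude that $\liminf\bar x_1\ge\ln(1+a^\circ)>x_1$, which contradicts \eqref{eq:r3}.
\end{proof}

\begin{remark}
Near a pair excluded by Theorem~\ref{thm:scalar}, $P^*$ equals $\sigma_0^2e^{x_1+x_2}+h_i^2e^{x_i}$ plus a constant, which is strictly convex. Hence time sharing among finitely many scalar operating points, even with different powers, does not reach that pair either.
\end{remark}

\section{Numerical Examples and a Discussion}\label{sec:ex}

\subsection{The Achievable Rate Region}

Let $\sigma_1^2=1$, $\sigma_2^2=4$ and $R_1=R_2=1$. Without feedback, these rates require $P=24$. Table~\ref{tab} lists $P^*$ together with the power \eqref{eq:cross} of the LQG code with eigenvalues $2$ and $-2$. In every column, \eqref{eq:cond} is strict for $i=2$. By Theorem~\ref{thm:scalar}, in the columns with $|\rho_z|<1$ the OL and EOL schemes cannot approach these rates with power $P^*$, nor can any version of them with more memory. For $\rho_z=0.9$, the optimal parameters of the new scheme are $\tau=-23/30$ and $v=22/7$.

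\begin{table}[h]
\centering
\caption{Power required for $R_1=R_2=1$ when $\sigma_1^2=1$ and $\sigma_2^2=4$}\label{tab}
\begin{tabular}{l|cccccc}
$\rho_z$ & $-0.5$ & $0$ & $0.5$ & $0.75$ & $0.9$ & $1$\\ \hline
LQG code, eigenvalues $\pm2$ & $17.81$ & $23.44$ & $29.06$ & $31.88$ & $33.56$ & $34.69$\\
New scheme, $P^*$ & $17.14$ & $21.60$ & $24.00$ & $22.50$ & $18.51$ & $12.00$
\end{tabular}
\end{table}

More generally, let $\sigma_1/\sigma_2<\rho_z<1$. Then $d_1<0$ and $d_2>|d_1|$, so for $0<R_1\le R_2$,
\[
|a_2d_2-d_1|>(a_2+1)|d_1|\ge A_1A_2|d_1| .
\]
At every power, the whole part of the boundary of $\mathcal{C}_{\rm lin}(P)$ with $0<R_1\le R_2$ therefore lies outside $\mathcal{C}_{\rm sc}(P)$.

For $\sigma_1=\sigma_2=\sigma$ and $\rho_z<1$, convexity and symmetry show that the sum-rate is maximized at $R_1=R_2$, where \eqref{eq:cond} fails. The linear-feedback sum-capacity is thus $\log S$, where $S>1$ solves
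\[
\frac{P}{\sigma^2}=\frac{(S^2-1)\big((1+\rho_z)S+1-\rho_z\big)}{2S},
\]
and it is attained with $\tau=1$. In view of Remark~\ref{rem:lqg}, this extends to correlated noises the result of \cite{ASW} that the LQG code has the largest sum-rate among linear-feedback codes on the symmetric channel. For $P=2$, $\sigma=1$ and $\rho_z=0$, the formula gives $0.464$ bits per user. The values reported in \cite{MKD} are $0.458$ for OL, $0.461$ for EOL and $0.464$ for LQG.

The first line of \eqref{eq:Pstar} is the power required by the outer bound of \cite{OL}, in which Rx$_j$ is also given $\bv{Y}_i$, so that the channel becomes physically degraded \cite{EG}. Where \eqref{eq:cond} holds for neither user, we make no claim about codes that use the feedback nonlinearly.

\subsection{Probability of Error for Finite Blocklengths}

Suppose that the scheme is designed for $(R_1,R_2)$ as in Theorem~\ref{thm:scheme}(b), and is operated at rates at most $R_i-\eta$, where $\eta>0$. Solving \eqref{eq:finite} for $\delta$ gives
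\[
P_{e,i}^{(n)}\le2\exp\Big(-\tfrac12\big(2^{(n\eta-C)/2}-1\big)^2\Big),\qquad n\eta\ge C .
\]
The probability of error therefore decays doubly exponentially at every interior point of $\mathcal{C}_{\rm lin}(P)$. For $|\rho_z|<1$, at a boundary point with positive rates and a fixed probability of error, each user falls short of $nR_i$ bits by at most a constant that does not depend on $n$. We have not optimized $C$, and we do not claim an advantage over EOL at any particular short blocklength.

\end{document}
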